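# A Square-Root Law for Clustered Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A vector with $D$ nonzero entries is determined by $D+1$ Gaussian measurements, but known efficient decoders for general real coefficients need on the order of $D\log(M/D)$ in dimension $M$. Clustered multi-task methods try to close this gap by discovering which of $L$ tasks share a support. We prove that this can be done in polynomial time. For every fixed $\eta>0$, any cluster with at least $L^{1/2+\eta}\,\mathrm{polylog}(LM)$ tasks can be decoded, even if all other tasks are arbitrary and their supports overlap its own in any way. With arbitrary nonzero coefficients, $(1+\delta)D$ measurements per task suffice for any fixed $\delta>0$, and recovery is stable under unknown noise. With independent random coefficients of comparable scale, $D+1$ measurements suffice. Both results assume that the number of measurements is at least of order $\log^2(LM)$. We also show that low-degree polynomials cannot even detect a cluster of $L^{1/2-\eta}$ tasks, although exhaustive search decodes each member individually.

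## 1 INTRODUCTION

Multi-task compressive sensing begins with the observations

$$y_j=\Phi_jx_j+\epsilon_j,\qquad j=1,\dots,L,\tag{1}$$

where $\Phi_j\in\mathbb R^{N\times M}$ is known and $\epsilon_j\sim\mathcal N(0,\nu_jI)$. Suppose that $\Phi_j$ is Gaussian and $x_j$ has $D$ nonzeros. Without noise, $\ell_0$ minimization recovers $x_j$ once $N=D+1$. In contrast, $\ell_1$ minimization requires $N\gtrsim D\log(M/D)$, and there is evidence that the logarithm is a computational barrier for isolated tasks (Bandeira et al., 2022).

Wang et al. (2015) drew an interesting conclusion from the first fact. If each task is already identifiable, then a shared support can only help computationally. Their clustered sparse Bayesian learning algorithm (C-SBL) is designed to use unknown clusters to reach the individual $\ell_0$ solutions. However, their guarantee against spurious stationary points assumes that the correct partition is given. This leaves open whether blind clustering can provably make the $\ell_0$ limit tractable, and how large the clusters must be.

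Existing results address parts of this question. Baron et al. (2009) treat a single common support. The closest work is that of Ramesh et al. (2021), who approximately recover $K$ unknown supports from $\tilde O(K^4D^4/N^4)$ tasks. They allow $N<D$, where we make no claims, but require disjoint supports, equally likely clusters and equal coefficient variances. Mazumdar and Pal (2022) handle overlapping supports in sparse mixtures through statistics of coordinate sets of size about $\log K$, of which there are quasi-polynomially many. Noisy population recovery takes polynomial time (De et al., 2016), but that result concerns a bounded number of binary patterns observed through a known channel. In (1), every task may have its own coefficients, and the large ones conceal the small ones.

Section 2 explains the obstacles, and Section 3 introduces two single-task tools. Section 4 builds the algorithms, whose guarantees appear in Section 5. Complete proofs follow the references. Our contributions are:

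- A polynomial-time decoder for all clusters of size $L^{1/2+\eta}\,\mathrm{polylog}(LM)$ from $(1+\delta)D$ measurements per task. It makes no assumptions on the coefficients, the overlaps, the number of clusters or the remaining tasks.
- Exact recovery at $N=D+1$, with the same cluster size, for a broad class of random coefficients.
- A low-degree lower bound with the same exponent $1/2$.

## 2 MOTIVATING PRINCIPLES

Throughout, the matrices $\Phi_j$ have independent $\mathcal N(0,1)$ entries, and the matrices, noise vectors and signals are mutually independent. The following standard fact underlies the identifiability results of Baron et al. (2009) and Wang et al. (2015).

**Lemma 1.** Almost surely, for every $j$ and every $T$ with $|T|<N$, the vector $y_j$ lies in the span of the columns of $\Phi_j$ indexed by $T$ if and only if $\nu_j=0$ and $\operatorname{supp}(x_j)\subseteq T$. In that case its unique representation is $x_j$.

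Indeed, dropping the task index, $y-\Phi_Tx_T$ is independent of $\Phi_T$ and has law $\mathcal N(0,(\|x_{T^c}\|^2+\nu)I)$, while $\Phi_T$ has full column rank.

Thus a noiseless task recognizes its support when shown it. We need only produce a polynomial list that contains the support, and we never need to partition the tasks. Three considerations guide the construction of this list.

1. Averages over all tasks cannot isolate a small cluster, because other tasks may use the same coordinates. Conditioning on several active coordinates helps, but each condition weakens the signal, and trying all conditions takes quasi-polynomial time.
2. Small coefficients become visible only after larger ones are removed. Since their order can differ between tasks, learning must alternate with individual decoding.
3. At $N=D+1$ the support must be exactly right. An approximate support must therefore be refined repeatedly without letting the list grow at each refinement.

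## 3 MODEL DESCRIPTION

Fix $\delta\in(0,1)$ and $\eta\in(0,1/2)$. Put $\ell=\log(LM)$ and assume

$$C_0\ell^2\le N\le M.\tag{2}$$

Constants $c,C,C_0,\dots$ depend only on $\delta$, $\eta$ and the parameter $\kappa$ of Theorem 2. The constant $C_0$ is chosen last, so $N$ and $\ell$ may be assumed large. The algorithms are not given the sparsities, the noise levels or the number of clusters. By polynomial time we mean polynomially many elementary real operations, random draws, and solutions of second-order cone programs of polynomial size.

**Gaussian Views:** The correlations $\Phi^\top y$ have dependent errors. A random rescaling removes this dependence almost exactly.

**Lemma 2.** Let $G$ be an $n\times M$ standard Gaussian matrix with $n\ge2$. Let $y=Gv+\epsilon$, where $\epsilon\sim\mathcal N(0,\nu I)$ and $\sigma^2=\|v\|^2+\nu>0$. Independently draw $r\sim\chi_{n+1}$ and $g\sim\mathcal N(0,I_M)$. Put $b=\sqrt n/2$, $\alpha=\min(1,b/r)$ and

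$$z=\alpha\,G^\top y/\|y\|+\sqrt{1-\alpha^2}\,g.\tag{3}$$

Then the law of $z$ is within total variation distance $2e^{-n/8}$ of $\mathcal N(bv/\sigma,I_M)$.

We measure the activity of a coordinate with the functions

$$h(t)=1-e^{-t^2/4},\qquad \psi(t)=1-\sqrt2\,e^{-t^2/2}.$$

They satisfy $|\psi|\le1$ and $\mathbb E\psi(t+g)=h(t)$ for scalar standard Gaussian $g$.

A *view* of task $j$ is a vector $z_j=\mu_j+g_j$, where $g_j$ is standard Gaussian, $\mu_j$ is a random vector independent of $g_j$, and

$$\sum_i h(\mu_{ij})\le2N.\tag{4}$$

The pairs $(\mu_j,g_j)$ are required to be independent across tasks.

**Weighted Decoding:** Tasks share information through vectors $\pi\in(0,1]^M$, which act as prior inclusion probabilities. Given $y=Gx+\epsilon$, where $G$ has $N_1$ rows, let $\hat x(\pi)$ minimize

$$\|y-Gu\|+\sum_i w_i|u_i|,\qquad w_i=\sqrt{2\log(1/\pi_i)}.\tag{5}$$

This is a weighted square-root lasso (Belloni et al., 2011). We choose a minimizer with at most $N_1$ nonzeros by fixing $Gu$ and passing to a basic solution. For $A\subseteq[M]$, define

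$$\operatorname{cost}(\pi,A)=\|\pi\|_1+3\sum_{i\in A}\log(1/\pi_i).$$

**Lemma 3.** Let $G$ be standard Gaussian with $(1-\delta/4)N\le N_1\le N$ rows, and let $\epsilon\sim\mathcal N(0,\nu I)$. Fix $x$, $\pi$ and $A$ with $\operatorname{cost}(\pi,A)\le(1-\delta/2)N$. With probability at least $1-Ce^{-cN}$,

$$\|\hat x(\pi)-x\|^2\le C(\|x_{A^c}\|^2+\nu).$$

This lemma is a standard application of Gaussian comparison. The difficulty lies in learning a suitable $\pi$.

## 4 ALGORITHM DERIVATION

We maintain a *pool* of tasks whose data have not been examined. To draw a *batch*, we remove each task from the pool independently with probability $p$. We always have $p\ge c/\ell$.

**Proposing Supports:** The routine PROPOSE takes a rule for forming views and two constants $h_0,\gamma\in(0,1)$. Put

$$C_1=27+6/h_0,\qquad \theta=\gamma/6,\qquad q_0=(\gamma/(3C_1))^{1/\eta},\qquad \Delta=C\ell\sqrt L/p.$$

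1. Draw a batch. For a coordinate set $I$, define
$$\hat F(I)=\frac1p\sum_{j\in\text{batch}}\prod_{i\in I}\psi(z_{ij}).$$
Set $q^I_i=1$ for $i\in I$, and otherwise
$$q^I_i=\frac{(\hat F(I\cup\{i\})-\Delta)_+}{\hat F(I)+\Delta}.\tag{6}$$

2. Run $C\ell L^3$ independent walks from $I=\emptyset$. At each state, record $q^I$. Then add one coordinate $i\notin I$, chosen with probability $q_i^I/(3N)$, or stop with the remaining probability. Stop without recording if $|I|>\log_2L$, or if $q^I$ is not a well-defined vector in $[0,1]^M$ with $\|q^I\|_1\le3N$.

3. Draw a second batch, and let $B$ be a large constant. For every recorded $q$ and every set $\mathcal B$ of $B$ tasks in this batch, output $(q,T)$, where
$$T=\Big\{i:\ q_i\ge q_0,\ \ \frac1B\sum_{j\in\mathcal B}\psi(z_{ij})\ge\frac{\theta h_0}{2}\Big\}.\tag{7}$$

Isolating a component by a few coordinates is the idea behind partial identification (Wigderson & Yehudayoff, 2012) and dependent random choice (Fox & Sudakov, 2011). Returning a list when most data are arbitrary follows Charikar et al. (2017), and small tuples of inliers are used for semirandom planted clique by Błasiok et al. (2024). The feature needed here is that a successful walk loses only a factor $L^\eta$ of the cluster's signal and still occurs with probability at least $L^{-2}$.

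**Algorithm A (Arbitrary Coefficients):** Set

$$n=\lfloor\delta N/8\rfloor,\quad s=\lfloor\delta N/(12\ell)\rfloor,\quad R=\lceil N/s\rceil,\quad p=1/(4R),\quad \zeta=N^{-1/4}.$$

Split the rows of each task into three blocks of sizes $N-2n$, $n$ and $n$.

To *decode* a task with a list of vectors $\pi$, solve (5) on the first block for each $\pi$. Keep the solution $\hat x$ with the smallest root mean square residual $\hat\sigma$ on the second block.

To form its *view*, apply (3) to the residual of $\hat x$ on the third block. Then add $b\lambda\hat x/\hat\sigma$, where $\lambda$ is uniform on $[1-\zeta,1+\zeta]$. If $\hat\sigma=0$, use instead the indicator of $\operatorname{supp}(\hat x)$ plus standard Gaussian noise.

Begin with the list containing only $\pi\equiv1/M$. In each of $R$ rounds, run PROPOSE on the views given by the current list. Form the next list by converting every output pair into

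$$\pi_i=1\quad(i\in T),\qquad \pi_i=\max(1/M,\gamma q_i)\quad(i\notin T).\tag{8}$$

After the last round, decode all tasks still in the pool.

Run this procedure $C\ell$ times from the full pool with fresh randomness. Each task takes its estimate from the first run in which it was never drawn. Finally, each task applies the test of Lemma 1 to the supports of all estimates, and adopts the exact solution if a test succeeds.

**Algorithm B (One Extra Measurement):** First run Algorithm A with $\delta=1/2$, which handles supports of size at most $N/2$. Then start a new pool. Take $p$ to be the reciprocal of twice the number of batches used below, which is $O(\ell)$.

Run PROPOSE once, forming views by (3) from all $N$ rows. A task with $y_j=0$ uses pure noise as its view. For each output $q$, keep the list of sets $T$ paired with it.

Let $a_0$ be a small constant. For $a=a_0,a_0/2,\dots$, up to and including the first value $a\le N^{-1/2}$, put $n=\lceil aN\rceil$ and update each list as follows. All lists use the same batches.

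1. *Prune.* Delete excess elements so that every set has size at most $N-n$. Each task of a new batch selects the set minimizing
$$\operatorname{dist}(y,\operatorname{span}\Phi_T)^2/(N-|T|).$$
Keep only the selected sets.

2. *Refine.* For each remaining $T$ and each task of a new batch, with columns $\phi_i$, compute
$$\tilde x_i=\frac{\phi_i^\top\Sigma_i^{-1}y}{\phi_i^\top\Sigma_i^{-1}\phi_i},\qquad \Sigma_i=nI+\sum_{k\in T\setminus\{i\}}\phi_k\phi_k^\top.\tag{9}$$
The task *marks* $i$ if $q_i\ge a^{3/\eta}$ and $|\tilde x_i|>a^{1/8}\|y\|/N$. For every $T$ and every 24 tasks in the batch, put the union of their marked sets in the new list.

At the end, all tasks test all listed sets of size less than $N$ using Lemma 1. The statistic (9) is the ratio of the quality and sparsity factors of sparse Bayesian learning (Tipping & Faul, 2003).

Both algorithms run in polynomial time, since there are $O(\ell)$ rounds and every list has size $(LM)^{O(1)}$, with an exponent independent of the round.

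## 5 ANALYSIS

We use *with high probability* for failure probability at most $(LM)^{-C'}$, where $C'$ can be made any fixed constant by enlarging the others.

**Behavior of the Proposals:** Both algorithms rest on the following statement. Tasks outside $\Omega$ need only satisfy (4).

**Proposition 1.** Fix a set $S$ with $|S|\le N$, a subset $\Omega$ of the pool, and sets $A_j\subseteq S$. Suppose that every $j\in\Omega$ satisfies

$$\mathbb E\log h(\mu_{ij})\ge\log h_0\quad(i\in A_j),\qquad \mathbb E\sum_{i\notin S}h(\mu_{ij})\le\sqrt N.\tag{10}$$

Let $\omega(t)=\min(t^{-\eta},\ell/\gamma)$. With high probability, all but $C\ell^3L^{1/2+\eta}$ of the tasks of $\Omega$ remaining in the pool have an output pair $(q,T)$ with

$$\sum_{i\in A_j}\omega(q_i)\le C_1N,\qquad |A_j\setminus T|\le\gamma N,\qquad |T\setminus S|\le\gamma N.\tag{11}$$

If every $A_j$ equals $S$, the same holds with $\omega(t)=t^{-\eta}$.

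**Recovery Above the Square Root:** Define

$$m=C_0L^{1/2+\eta}\ell^5.$$

**Theorem 1.** Assume (2). Let the vectors $x_j$ and variances $\nu_j\ge0$ be arbitrary, and fix $S$ with $|S|\le(1-\delta)N$. With probability at least $1-(LM)^{-10}$, Algorithm A achieves

$$\|\hat x_j-x_j\|^2\le C_0\nu_j$$

for all but at most $m$ of the tasks with $\operatorname{supp}(x_j)\subseteq S$. On the same event, if more than $m$ noiseless tasks have support exactly $S$, then every noiseless task supported in $S$ is recovered exactly.

The coefficients may have any dynamic range, and the coefficient matrix of the cluster may have any rank or condition number. For comparison, least squares with $S$ known has expected squared error $\nu_j|S|/(N-|S|-1)$. The theorem matches this up to a constant when $|S|$ is proportional to $N$.

**Theorem 2.** Assume (2), and fix $S$ with $|S|\le N-1$. Let $\Omega$ consist of more than $m$ noiseless tasks supported on $S$. Suppose their entries on $S$ are independent and satisfy, for a known constant $\kappa$,

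$$\mathbb E e^{x_{ij}^2/\kappa^2}\le2,\qquad \mathbb P(|x_{ij}|\le t)\le\kappa t\quad(t>0).\tag{12}$$

Each such $x_j$ may then be multiplied by any positive factor, which may depend on $x_j$. Let all other signals and noise variances be fixed arbitrarily. With probability at least $1-(LM)^{-10}$, Algorithm B recovers every task of $\Omega$ exactly.

Condition (12) covers Gaussian coefficients with comparable variances. It also covers deterministic coefficients with comparable magnitudes, and bounded coefficients with a Gaussian perturbation of fixed size.

A union bound applies either theorem to all large clusters at once. In particular, suppose the tasks form $K$ equally large clusters satisfying the hypotheses. For any fixed $\eta'>0$, it then suffices to have $K^{1+\eta'}\,\mathrm{polylog}(M)$ tasks per cluster, however the supports overlap.

**Hardness Below the Square Root:** Consider two instances of (1). Under $\mathbb Q$, all tasks have $x_j=0$ and $\nu_j=1$. Under $\mathbb P$, a set $S$ of size $D$ is drawn uniformly, and each task independently joins a cluster with probability $L^{-1/2-\eta}$. A member is noiseless, and its signal is obtained by drawing independent entries on $S$ uniformly from $[-2,-1]\cup[1,2]$ and normalizing to unit length. Other tasks are as under $\mathbb Q$.

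**Theorem 3.** Let $D<N\le A_0D$ for a constant $A_0$, let $D\le M^{1/4}$, and let

$$d\le\min\Big(N,\ \frac{\eta\log L\log M}{32A_0}\Big).$$

Let $f\in L^2(\mathbb Q)$ be a polynomial of total degree at most $d$ in the entries of $\Phi_1,\dots,\Phi_L$, whose coefficients are arbitrary functions of $y_1,\dots,y_L$. Then

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le C\big(L^{-\eta}+M^{-1/4}\big)\operatorname{Var}_{\mathbb Q}f.$$

These coefficients are allowed by both recovery theorems. By Lemma 1, decoding even one member distinguishes $\mathbb P$ from $\mathbb Q$, and exhaustive search does so. Theorem 3 therefore identifies $1/2$ as the computational exponent within the low-degree framework (Kunisky et al., 2019). It is not an unconditional bound on all polynomial-time algorithms, and it uses tasks that belong to no cluster.

## 6 CONCLUSION

Unknown cluster structure can remove the logarithmic price of efficient compressive sensing, as the design of C-SBL anticipated. A cluster only slightly larger than the square root of the number of tasks is enough. Our algorithms have large polynomial exponents, and we have not analyzed the C-SBL iteration itself. It also remains open whether $N=D+1$ can be reached in polynomial time with no condition on the coefficients.

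## SUPPLEMENTARY MATERIAL

### A Proof of Lemma 2

Regard the noise as an extra Gaussian column with coefficient $\sqrt\nu$. The first $M$ coordinates of (3) can be computed without observing this column. We may therefore assume $\nu=0$ and, by scaling, $\|v\|=1$.

The matrix $G(I-vv^\top)$ is independent of $y$. Hence the part of $z$ orthogonal to $v$ is standard Gaussian and independent of

$$s=\langle z,v\rangle=\alpha\|y\|+\sqrt{1-\alpha^2}\,\langle g,v\rangle.$$

It remains to compare $s$ with $\mathcal N(b,1)$.

Let $\varphi$ be the standard normal density and let $t\sim\mathcal N(0,1)$. The density of $\|y\|$ at $u$ is $u_+^{n-1}\varphi(u)/\mathbb Et_+^{n-1}$. A rotation of the plane shows that, given $\alpha$, the density of $s$ is

$$\varphi(s)\,\frac{\mathbb E(\alpha s+\sqrt{1-\alpha^2}\,t)_+^{n-1}}{\mathbb Et_+^{n-1}}.$$

Integrate this over $r>b$ against the $\chi_{n+1}$ density and substitute $u=\sqrt{r^2-b^2}$. The duplication formula gives

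$$\mathbb Et_+^{n-1}\int_0^\infty r^ne^{-r^2/2}\,dr=\Gamma(n)/2.$$

The result of the integration is therefore

$$\frac{2}{\Gamma(n)}\,\varphi(s)\,e^{-b^2/2}\,\mathbb E(bs+ut)_+^{n-1},$$

where $u$ is independent of $t$ with density $ue^{-u^2/2}$ on $(0,\infty)$.

The product $ut$ has characteristic function $k\mapsto1/(1+k^2)$, so its density is $e^{-|\cdot|}/2$. The last expression thus equals

$$\frac{\varphi(s)e^{-b^2/2}}{\Gamma(n)}\int_0^\infty\xi^{n-1}e^{-|\xi-bs|}\,d\xi=\varphi(s-b)\,\mathbb Ee^{-2(bs-\xi)_+},$$

where on the right $\xi\sim\mathrm{Gamma}(n,1)$.

This function lies below both densities being compared. Their distance is consequently at most

$$\mathbb P(\xi<b(b+t))\le\mathbb P(\xi<n/2)+\mathbb P(t>\sqrt n/2)\le2e^{-n/8}.\qquad\blacksquare$$

### B Proof of Lemma 3

Let $V$ consist of the vectors with $v_i=w_i\operatorname{sign}(x_i)$ on $A$ and $|v_i|\le w_i$ elsewhere. Put $f(e)=\max_{v\in V}\langle v,e\rangle$. Every element of $V$ is a subgradient of the penalty in (5) at $x_A$.

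For standard Gaussian $g$, we have $\mathbb E(|g_i|-w_i)_+^2\le e^{-w_i^2/2}=\pi_i$. Since $1\le\pi_i+\log(1/\pi_i)$,

$$\mathbb E\operatorname{dist}(g,V)^2\le\sum_{i\in A}(1+w_i^2)+\sum_{i\notin A}\pi_i\le\operatorname{cost}(\pi,A).$$

We use Gordon's min-max inequality in the following form (Thrampoulidis et al., 2015, Theorem 3(i)). For continuous $f$, any real $t$, and independent standard Gaussian vectors $g\in\mathbb R^M$ and $g'\in\mathbb R^{N_1}$,

$$\mathbb P\Big(\min_{\|e\|=1}\big[\|Ge\|+f(e)\big]<t\Big)\le2\,\mathbb P\Big(\min_{\|e\|=1}\big[\|g'\|-\langle g,e\rangle+f(e)\big]\le t\Big).$$

The minimum on the right is at least $\|g'\|-\operatorname{dist}(g,V)$. Moreover, $\sqrt{N_1}-\sqrt{\operatorname{cost}(\pi,A)}\ge\delta\sqrt N/8$. By Gaussian concentration, outside an event of probability $Ce^{-cN}$,

$$\|Ge\|+f(e)\ge\delta\sqrt N\,\|e\|/16\quad\text{for all }e.$$

Take $e=\hat x(\pi)-x_A$ and $\xi=y-Gx_A$. Optimality gives $f(e)+\|Ge-\xi\|\le\|\xi\|$, and hence $f(e)+\|Ge\|\le2\|\xi\|$. Finally, $\|\xi\|^2\le4N(\|x_{A^c}\|^2+\nu)$ except with probability $e^{-cN}$. The claim follows by the triangle inequality. $\blacksquare$

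### C Proof of Proposition 1

**Estimating the Moments:** Define

$$F(I)=\sum_{j\in\text{pool}}\mathbb E\prod_{i\in I}h(\mu_{ij}),$$

where the sum is over the pool before either batch is drawn. Then $\hat F(I)$ is unbiased for $F(I)$ and is a sum of at most $L$ independent terms bounded by $1/p$.

There are at most $e^{C\ell^2}$ sets with $|I|\le\log_2L+1$. By Hoeffding's inequality, with high probability $|\hat F(I)-F(I)|\le\Delta$ for all of them. Condition on a first batch with this property.

For $|I|\le\log_2L$, $F(I)>0$ and $i\notin I$, put $r_i=F(I\cup\{i\})/F(I)$. Equation (6) gives

$$q_i^I\le r_i\le1,\qquad\text{and}\qquad q_i^I\ge r_i/3\ \text{ if }F(I\cup\{i\})\ge4\Delta.\tag{13}$$

By (4), $\|q^I\|_1\le2N+|I|\le3N$. Thus a walk that reaches $I$ records $q^I$.

**The Walk:** Call $q$ *good for $j$* if it satisfies the first inequality in (11). Set

$$m_0=\frac{4\Delta\ell L^\eta}{\gamma h_0}=O(\ell^3L^{1/2+\eta}).$$

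We claim that for any $\Omega'\subseteq\Omega$ with $|\Omega'|\ge m_0$, one walk records a vector good for some member of $\Omega'$ with probability at least $L^{-2}$.

Let $\Omega'_I=\{j\in\Omega':I\subseteq A_j\}$ and $W(I)=h_0^{|I|}|\Omega'_I|$. Jensen's inequality and (10) imply $W(I)\le F(I)$. Call $I$ *admissible* if

$$0<F(I)\le2^{-|I|}L,\qquad W(I)\ge m_0(F(I)/L)^\eta.$$

The empty set is admissible. Every admissible set satisfies $F(I)^{1-\eta}\ge m_0L^{-\eta}\ge1$, so

$$F(I)\ge1,\qquad |I|\le\log_2L,\qquad W(I)\ge m_0L^{-\eta}.\tag{14}$$

We show by downward induction on $|I|$ that a walk from an admissible $I$ succeeds with probability at least $F(I)^{-2}$. This is immediate if $q=q^I$ is good for a member of $\Omega'$.

Otherwise, let $f_i$ be the fraction of $j\in\Omega'_I$ with $i\in A_j$. Averaging over $\Omega'_I$ gives $\sum_{i\in S}f_i\omega(q_i)>C_1N$. Consequently the set $E=\{i\in S:f_i\omega(q_i)\ge6/h_0\}$ satisfies

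$$\sum_{i\in E}\omega(q_i)\ge27N.\tag{15}$$

Take $i\in E$. Then $q_i<1$, so $i\notin I$. Also $f_i\ge\gamma/\ell$, either because of the cap on $\omega$ or, in the uncapped case, because $f_i=1$. By (14),

$$F(I\cup\{i\})\ge W(I\cup\{i\})=h_0f_iW(I)\ge4\Delta.$$

Hence $q_i\ge r_i/3>0$ by (13). The definition of $E$ now yields

$$1\ge h_0f_i\ge6q_i^\eta\ge2r_i^\eta.$$

It follows that $r_i\le1/2$ and $W(I\cup\{i\})\ge r_i^\eta W(I)$. Thus $I\cup\{i\}$ is admissible. In particular, this case cannot occur for an admissible set of largest size.

By induction and (15), the success probability is at least

$$\sum_{i\in E}\frac{q_i}{3N}\cdot\frac1{r_i^2F(I)^2}\ \ge\ \frac1{27N\,F(I)^2}\sum_{i\in E}\frac1{q_i}\ \ge\ \frac1{F(I)^2}.$$

This proves the claim.

Now consider the tasks of $\Omega$ for which one walk records a good vector with probability less than $L^{-3}$. There are fewer than $m_0$ of them, since otherwise a union bound contradicts the claim. With high probability, the $C\ell L^3$ walks record a good vector for every other task.

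**The Sets $T$:** Condition on the recorded vectors, and let $\Omega_1$ be $\Omega$ without the first batch. Given $\Omega_r$ with $|\Omega_r|\ge m_0$, let $H_r\subseteq S$ contain the coordinates that lie in $A_j$ for at least a fraction $\theta$ of its tasks.

The average of $|A_j\setminus H_r|$ over $\Omega_r$ is at most $\theta N$. At least half the tasks therefore satisfy

$$|A_j\setminus H_r|\le2\theta N=\gamma N/3.\tag{16}$$

Remove these tasks to obtain $\Omega_{r+1}$. After $O(\ell)$ stages, fewer than $m_0$ remain. These sets do not depend on the second batch.

Fix $r$ and a recorded $q$. Put $U=\{i:q_i\ge q_0\}$, so that $|U|\le3N/q_0$. With high probability the second batch contains at least $CB\ell$ members of $\Omega_r$. Reveal that many in random order, in blocks of $B$.

Given the earlier blocks, the next is a uniform $B$-subset of the unrevealed part of $\Omega_r$. Since $CB\ell\le\theta m_0/4$, the average in (7) has mean at least $3\theta h_0/4$ for $i\in H_r$. By (10), its mean exceeds $\theta h_0/4$ for at most $4\sqrt N/(\theta h_0)$ coordinates outside $S$. Its variance is at most $2/B$, because the sampling and the views each contribute at most $1/B$.

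Chebyshev's inequality gives

$$\mathbb E\big(|(H_r\cap U)\setminus T|+|T\setminus S|\big)\le\frac{96N}{q_0B\theta^2h_0^2}+\frac{4\sqrt N}{\theta h_0}\le\frac{\gamma N}{6}$$

for large $B$ and $N$. Each block thus has conditional probability at least $1/2$ of making at most $\gamma N/3$ such errors. With high probability some block does so, simultaneously for all $r$ and $q$.

Finally, if $q$ is good for $j$, then

$$|A_j\setminus U|\le\frac{C_1N}{\min(q_0^{-\eta},\ell/\gamma)}\le\frac{\gamma N}{3}.$$

Together with (16), this proves (11) with at most $2m_0$ exceptions. $\blacksquare$

### D Proof of Theorem 1

Consider one run. For a task supported in $S$, let $k_j$ count the entries with $x_{ij}^2>\nu_j/N$. Let $A_j^r$ index its $\min(rs,k_j)$ largest entries in magnitude, with ties broken by index.

Call the task *current after round $r$* if the list then contains a vector $\pi$ with

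$$\operatorname{cost}(\pi,A_j^r)\le(1-3\delta/4)N.\tag{17}$$

Every task supported in $S$ is current after round $0$.

**Validity of the Views:** Condition on everything examined before round $r$. The data in the pool are independent of this information. Let $\Omega$ be the current tasks in the pool, and fix one of them, dropping its index.

Every listed vector has entries at least $1/M$. Passing from $A^{r-1}$ to $A^r$ therefore raises the cost by at most $3s\ell\le\delta N/4$. So Lemma 3 applies to some listed vector with $A=A^r$.

For each candidate $\hat x$, put $\sigma^2=\|x-\hat x\|^2+\nu$. Its mean square residual on the second block has law $\sigma^2\chi_n^2/n$. Since $n\zeta^2\ge c\sqrt N$, assumption (2) implies that, with high probability,

$$(1-\zeta)\sigma\le\hat\sigma\le(1+\zeta)\sigma$$

for all candidates. The selected candidate thus satisfies

$$\sigma^2\le C\big(\|x_{(A^r)^c}\|^2+\nu\big).\tag{18}$$

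In particular, $\sigma^2\le2CNx_i^2$ for every $i\in A^r$.

Suppose $\sigma>0$. By Lemma 2, the computed view can be coupled with high probability to one with

$$\mu=\frac b\sigma\Big[x+\Big(\frac{\lambda\sigma}{\hat\sigma}-1\Big)\hat x\Big].$$

This formula holds for every task, including those outside $\Omega$. Off the support of $\hat x$, it equals $b(x-\hat x)/\sigma$. Hence $\sum_ih(\mu_i)\le N+b^2/4$, which proves (4).

For a task in $\Omega$, we have $\|\hat x_{S^c}\|\le\sigma$ and $|\lambda\sigma/\hat\sigma-1|\le3\zeta$. Therefore

$$\sum_{i\notin S}h(\mu_i)\le9b^2\zeta^2/4\le\sqrt N.$$

For $i\in A^r$, the coordinate $\mu_i$ is affine in $\lambda$. At $\lambda=\hat\sigma/\sigma$, which lies in the sampling interval, its magnitude is $b|x_i|/\sigma\ge c$. It follows that

$$\mathbb P_\lambda(|\mu_i|\le cu)\le4u\qquad(0<u\le1/2).$$

Indeed, if this event is nonempty, the slope is at least $c/2$ divided by the length of the interval. Since $h(t)\ge\min(t^2,1)/5$, integration gives $\mathbb E_\lambda\log h(\mu_i)\ge\log h_0$, for a constant $h_0\le h(1)$ depending only on $\delta$.

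If $\sigma=0$, the prescribed view satisfies (4), and also (10) for tasks in $\Omega$. On the exceptional events above, replace $\mu$ by the indicator of $S$ for the purpose of analysis. The resulting views satisfy all hypotheses of Proposition 1, and with high probability they agree with the computed ones.

**Progress in One Round:** Let $(q,T)$ satisfy (11) for $A=A_j^r$, and define $\pi$ by (8). Then

$$\|\pi\|_1\le(1-\delta)N+4\gamma N+1.$$

At most $C_1\gamma N/\ell$ coordinates of $A$ attain the cap in $\omega$, and each has $\log(1/\pi_i)\le\ell$. For the other coordinates of $A\setminus T$, use

$$\log(1/\pi_i)\le\log(1/\gamma)+(2/\eta)q_i^{-\eta/2}.$$

There are at most $\gamma N$ of these, so Cauchy–Schwarz gives

$$\sum_{i\in A}\log(1/\pi_i)\le N\Big(C_1\gamma+\gamma\log(1/\gamma)+\frac2\eta\sqrt{C_1\gamma}\Big).$$

The constant $C_1$ does not depend on $\gamma$. A small enough $\gamma$ therefore ensures (17). Each round loses at most $C\ell^3L^{1/2+\eta}$ current tasks, apart from those drawn into batches.

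**Completion:** After $R=O(\ell)$ rounds, $\|x_{j,(A_j^R)^c}\|^2\le\nu_j$. The argument for (18) gives error at most $C\nu_j$ for every current task in the final pool.

A task stays in the pool with probability $(1-p)^{2R}\ge1/2$. With high probability, every task does so in at least one of the $C\ell$ runs. Summing the exceptions over rounds and runs gives at most $m$.

If more than $m$ noiseless tasks have support exactly $S$, one of them is recovered exactly. The final application of Lemma 1 then recovers every noiseless task supported in $S$. $\blacksquare$

### E Proof of Theorem 2

If $|S|\le N/2$, condition on the signals and apply Theorem 1. Assume henceforth that $|S|>N/2$. The remaining steps of Algorithm B are invariant under positive rescaling of each $y_j$, so we may ignore the scale factors.

For a fixed $A\subseteq S$, condition (12) and Chernoff's method give

$$\mathbb P\big(\|x_A\|^2>\kappa^2(|A|+u)\big)\le e^{-u},\qquad \mathbb P\Big(\|x_A\|^2<\frac{|A|}{16\kappa^2}\Big)\le e^{-|A|/8}.\tag{19}$$

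With high probability, every batch contains at least $C\ell$ members of $\Omega$, and at least a quarter of $\Omega$ is never drawn.

**Initialization:** By Lemma 2, we may take

$$\mu_j=\frac{\sqrt N\,x_j}{2\sqrt{\|x_j\|^2+\nu_j}},$$

with $\mu_j=0$ when the denominator vanishes. This satisfies (4).

For $j\in\Omega$, the vector $\mu_j$ vanishes off $S$. For $i\in S$,

$$-\log h(\mu_{ij})\le C+2\log_+(1/|x_{ij}|)+2\log_+(2\|x_j\|/\sqrt N).$$

By (12), the expectation is bounded in terms of $\kappa$. Proposition 1 thus applies with $A_j=S$, a suitable $h_0=h_0(\kappa)$, and $\gamma=a_0/2$. It provides a pair with

$$\|q\|_1\le3N,\qquad\sum_{i\in S}q_i^{-\eta}\le C_1N,\qquad|T\triangle S|\le a_0N.\tag{20}$$

Fix this $q$. We show that its list enters the stage with parameter $a$ containing a set $T$ with $|T\triangle S|\le aN$. Every stage has $n\ge\sqrt N/2$ and $n\ge1/(4a)$.

**Pruning:** After truncation, the accurate set misses at most $3n$ elements of $S$. For a fresh task of $\Omega$, the score of any listed $T$ has law

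$$\|x_{S\setminus T}\|^2\,\frac{\chi^2_{N-|T|}}{N-|T|}.$$

By (19) and chi-square concentration, the accurate set has score at most $Cn$. For a large enough constant $C_2$, any set missing more than $C_2n$ elements has a greater score. Each statement fails with probability at most $Ce^{-cn}$, so (2) permits a union bound over the list.

With high probability, some retained set therefore satisfies

$$|T|\le N-n,\qquad|S\setminus T|\le C_2n.\tag{21}$$

**Accuracy of (9):** Fix such a $T$, a coordinate $i$, and a fresh task of $\Omega$. Write $T'=T\setminus\{i\}$, $\Sigma=\Sigma_i$, $\tau=\operatorname{tr}\Sigma^{-1}$ and $y'=y-x_i\phi_i$. Then

$$\tilde x_i-x_i=\frac{\phi_i^\top\Sigma^{-1}y'}{\phi_i^\top\Sigma^{-1}\phi_i},\tag{22}$$

and $\phi_i$ is independent of $(\Sigma,y')$. Each bound in the next three paragraphs fails with probability at most $Ce^{-cn}$.

Szarek (1991, Theorem 1.2) shows that, for $k\le N/2$, an $N\times N$ standard Gaussian matrix has at least $k$ singular values at most $Ck/\sqrt N$, except with probability $Ce^{-ck^2}$. Extend $\Phi_{T'}$ to such a matrix and take $k=\lceil\sqrt{nN}\rceil$. Adding columns only increases the eigenvalues of $\Phi_{T'}\Phi_{T'}^\top$, so $\Sigma$ has at least $k$ eigenvalues at most $Cn$. Thus

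$$\tau\ge ck/n\ge ca^{-1/2}.$$

Suppose $Q\succeq0$ has $\operatorname{tr}Q\le\tau$ and $\|Q\|\le1/n$. Bernstein's inequality for Gaussian quadratic forms gives $|g^\top Qg-\operatorname{tr}Q|\le\tau/2$, except with probability $2e^{-cn\tau}$. This applies to each of

$$\Sigma^{-1},\qquad n\Sigma^{-2},\qquad\Phi_{T'}^\top\Sigma^{-2}\Phi_{T'}.$$

The first choice shows that the denominator of (22) is at least $\tau/2$.

Next write $y'=\Phi_{T'}x_{T'}+\xi$. Given $x$, the vector $\xi$ is Gaussian and independent of $\Phi_{T'}$. By (19) and (21), its variance per coordinate is at most $Cn$. The second choice of $Q$ gives $\|\Sigma^{-1}\xi\|^2\le C\tau$. Right rotations preserve both $\Sigma$ and the law of $\Phi_{T'}$, so we may replace $x_{T'}$ by $\|x_{T'}\|g/\|g\|$, with $g$ standard Gaussian in $\mathbb R^{T'}$. For small $a_0$ we have $|T'|\ge N/4$, while $\|x\|^2\le CN$ by (19). The third choice gives $\|\Sigma^{-1}\Phi_{T'}x_{T'}\|^2\le C\tau$.

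The numerator of (22) is therefore conditionally Gaussian with variance at most $C\tau$. Hence

$$\mathbb P(|\tilde x_i-x_i|>u)\le2e^{-cu^2/\sqrt a}+Ce^{-cn}.\tag{23}$$

**Refinement:** By (19), $c\le\|y\|/N\le C$ except with probability $Ce^{-cN}$. Let $U=\{i:q_i\ge a^{3/\eta}\}$. From (20),

$$|U|\le3Na^{-3/\eta},\qquad|S\setminus U|\le C_1Na^3.$$

By (23), a task of $\Omega$ marks a given $i\in U\setminus S$ with probability at most $Ce^{-ca^{-1/4}}$. By (12) and (23), it fails to mark a given $i\in U\cap S$ with probability at most $Ca^{1/8}$.

The union $T^+$ from 24 independent tasks consequently satisfies

$$\mathbb E|T^+\triangle S|\le C_1Na^3+N(Ca^{1/8})^{24}+CNa^{-3/\eta}e^{-ca^{-1/4}}\le C_3Na^3.$$

By Markov's inequality, its error is at most $2C_3Na^3$ with probability at least $1/2$. The batch contains $C\ell$ disjoint groups of 24 cluster members, so with high probability one group achieves this bound.

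The constants $C_2$ and $C_3$ do not depend on $a_0$. Choosing $4C_3a_0^2\le1$ makes the new error at most $aN/2$, which completes the induction. At the last stage the error is at most $2C_3N^{-1/2}<1$. The list then contains $S$, and Lemma 1 recovers all of $\Omega$. $\blacksquare$

### F Proof of Theorem 3

Under both laws, $Y=(y_1,\dots,y_L)$ is standard Gaussian. Under $\mathbb P$ it is independent of the support, the memberships and the signals, because each member's signal has unit norm.

Let $H_\alpha$ be the orthonormal Hermite polynomials in the entries of all the matrices. Expanding $f$ in this basis and applying Cauchy–Schwarz gives

$$|\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f|^2\le(Z-1)\operatorname{Var}_{\mathbb Q}f,\qquad Z=\sum_{|\alpha|\le d}\mathbb E_Y\big(\mathbb E_{\mathbb P}[H_\alpha\mid Y]\big)^2.$$

Given a member's signal $x$ and one measurement $y$, the corresponding row has law $yx+(I-xx^\top)g$. By the Hermite generating function, its Hermite coefficient at a multi-index $\alpha$ of degree $k$ is $\sqrt{k!/\alpha!}\,x^\alpha H_k(y)$.

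For two signals $x,x'$, the products of these coefficients at degree $k$ sum to $\langle x,x'\rangle^kH_k(y)^2$. The expectation over $y$ is $\langle x,x'\rangle^k$.

Expand the square in $Z$ using two independent copies of the support, memberships and signals. Let $o=|S\cap S'|$. Rows and tasks factor, so $Z$ is the expectation over $o$ of the sum of the coefficients through degree $d$ of the formal series

$$\Big(1+L^{-1-2\eta}\big(\mathbb E[(1-t\langle x,x'\rangle)^{-N}\mid o]-1\big)\Big)^L.\tag{24}$$

The inner product has $o$ terms with independent signs and magnitudes at most $4/D$. Its odd moments vanish, and its even moments are at most those of $4/D$ times a sum of $o$ random signs. Also, $\binom{N+k-1}{k}\le(2N)^k/k!$ for $k\le N$.

Put $\beta=8A_0$. Through degree $d$, the coefficients of (24) are then nonnegative and bounded by those of

$$G_o(t)=\exp\big(L^{-2\eta}(\cosh(\beta t)^o-1)\big).$$

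Let $o_0=\eta\log L/\beta$. For $o\le o_0$, their sum is at most $G_o(1)\le\exp(L^{-\eta})$. For $o>o_0$, evaluate at $t=o_0/o$. Since $d\le o_0\log M/4$, the sum is at most

$$t^{-d}G_o(t)\le e\,(o/o_0)^d\le e\cdot e^{do/o_0}\le eM^{o/4}.$$

Finally, overlap $o$ has probability at most $\binom Do(D/M)^o\le M^{-o/2}$. Therefore

$$Z\le\exp(L^{-\eta})+e\sum_{o\ge1}M^{-o/4}\le1+C\big(L^{-\eta}+M^{-1/4}\big).\qquad\blacksquare$$
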